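# The Approximability of Path-based Coflow Scheduling with Node Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Path-based Coflow Scheduling, groups of flows are sent along fixed paths, every node has a capacity, and the total weighted completion time of the groups is minimized. Eckl, Peter, Schiffer, and Albers gave a $(2\lambda\Delta+1)$-approximation, where $\lambda$ bounds the number of nodes on a path and $\Delta$ measures the disparity of the capacities. They left open the gap to the lower bound of $2$.

We show that the approximability is governed by one parameter: the least $\Lambda$ such that, for every $b$, each path has at most $\Lambda^b$ nodes of capacity $b$. We give a randomized $O(\Lambda)$-approximation, and we prove that a ratio of $\Omega(\Lambda)$ is NP-hard to achieve for every fixed multiset of capacities along the paths. For uniform capacity $B$, this gives $\Theta(\lambda^{1/B})$. As the smallest capacity tends to infinity, the bounds also agree in the leading constant. Both are then $(2\pm o(1))\rho$, where $\rho\ge1$ solves $\ln\rho-1+1/\rho=\ln\Lambda$. For small capacities, a constant factor remains between them.

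## 1 Introduction

A stage of a parallel computation can start only when a whole group of data transfers has finished. Such a group is called a coflow [6]. Most work on coflow scheduling treats the network as a single switch. Between data centers, however, a transfer passes through many machines and routers, and their capacities differ widely.

Eckl et al. [9] introduced *Path-based Coflow Scheduling* (PCS) to model this situation. They showed that the unrestricted problem is as hard as vertex coloring, and they gave approximation ratios that grow with the path length and with the disparity of the capacities. These ratios do not improve when all nodes become more powerful, and they deteriorate when only some do. They therefore do not tell us how much capacity makes long paths harmless.

We answer this question with matching upper and lower bounds. We first define the problem, then discuss earlier work, and then state our results.

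### 1.1 Definition of the Problem and Its Parameters

An instance $I$ consists of a network with node set $V$, capacities $u(v)\in\mathbb Z_{>0}$, and coflows $k\in[n]$. Coflow $k$ has a weight $w_k\ge0$, an integer release time $r_k\ge0$, and a nonempty set of flows. Each flow sends a positive integer number of data units along a given path with at most $\lambda$ nodes.

As in [9], we represent each data unit by a hyperedge $e$ consisting of the nodes of its path. We write $E$ for the multiset of hyperedges and $k_e$ for the coflow of $e$. A *schedule* assigns to every $e$ an integer slot $t>r_{k_e}$, so that no node $v$ lies in more than $u(v)$ hyperedges of one slot. The completion time $C_k$ is the last slot used by coflow $k$. The minimum of $\sum_k w_kC_k$ is denoted by $\operatorname{opt}(I)$.

Let $n_b(P)$ be the number of nodes of capacity exactly $b$ on a path $P$. We define the *effective length* of the instance as
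$$\Lambda=\max_{P}\ \max_{b\ge1}\ n_b(P)^{1/b},$$
where $P$ ranges over the flow paths. Thus $1\le\Lambda\le\lambda$.

A *profile* $\mathbf u$ is a finite nonempty multiset of positive integers. The problem PCS($\mathbf u$) consists of the instances in which the capacities on every flow path form the multiset $\mathbf u$. All such instances have the same effective length. For example, $\lambda$ copies of $B$ give $\Lambda=\lambda^{1/B}$.

Finally, let
$$\psi(x)=\ln x-1+1/x\qquad(x\ge1),$$
and let $\rho(\Lambda)\ge1$ be the unique solution of $\psi(\rho)=\ln\Lambda$. Then $\rho(1)=1$ and $\Lambda\le\rho(\Lambda)\le\mathrm e\Lambda$. The quantity $\mathrm e^{-b\psi(x)}$ is the Chernoff bound for a Poisson variable of mean $b/x$ to reach $b$. For $x,y\ge1$ we have
$$\psi(xy)-\psi(x)-\psi(y)=(1-1/x)(1-1/y)\ge0.\tag{1}$$

### 1.2 Related Work

For uniform capacities, Eckl et al. [9] obtain the ratio $2\lambda+1$, and $2\lambda$ without release times. For general capacities they obtain $2\lambda\Delta+1$ and $2\lambda\Delta$. Here $\Delta$ is the largest quotient of the average and the minimum capacity on a path, rounded up. PCS contains Concurrent Open Shop (COS), which is NP-hard to approximate within $2-\varepsilon$ [24]. Closing the gap between these bounds is posed as an open problem in [9].

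Better ratios are known for special networks and for fractional transmission. For bipartite networks, the ratios $4$ and $5$ of [2] have been improved to $2.77$ and $3.17$ [4]. Flows on the edges of general graphs are studied in [23]. If data may be split arbitrarily over time, the model becomes the circuit-based model of [18], which has a randomized $2$-approximation for all path lengths [5]. Im et al. [17] obtain the factor $2$ for unit tasks under a matroid constraint.

The expression $\lambda^{1/B}$ is familiar from rounding. Bansal et al. [3] obtain it as an approximation ratio and as an integrality gap for column-sparse packing. Cole et al. [7] obtain similar bounds on schedule lengths in wormhole routing. Harris and Srinivasan [14] round column-sparse assignment problems with Chernoff-type guarantees. These lower bounds concern relaxations or schedule lengths, and they do not rule out better approximation algorithms.

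The closest hardness results concern $\lambda$-Set Packing, which asks for a single large matching. The bound $\Omega(\lambda/\log\lambda)$ of Hazan et al. [15] was made linear by Lee et al. [19] and improved in [20]. Hajiaghayi and Mittal [13] and Hu et al. [16] recently determined the threshold $(1/4+o(1))\lambda$, and [16] also gives a linear bound by a deterministic reduction. These results are for capacity one. Their completeness statements provide one large matching, whereas a coflow needs all its hyperedges to be covered by few matchings.

For capacity one, hardness of coloring bounded-degree graphs transfers to PCS by the reduction in [9], but we know of no bound linear in $\lambda$ obtained this way. Sandeep [25] proves nearly optimal hardness for related vector packing problems, with the total dimension as the parameter.

### 1.3 Contribution

Our first result replaces both $\lambda$ and $\Delta$ by the effective length. Put
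$$\gamma_B=(1+2/B)\,\rho\big((2B)^{3/B}\big).$$
We have $\gamma_B<66$ for all integers $B\ge1$, and $\gamma_B\to1$ as $B\to\infty$.

**Theorem 1.** *Consider PCS with arbitrary release times, effective length $\Lambda$, and all capacities at least $B$. There is a randomized algorithm that always returns a schedule of cost at most $2\gamma_B\,\rho(\Lambda)\operatorname{opt}(I)$. Its expected running time is polynomial if data sizes are given in unary. For binary data sizes, the same holds with an additional factor $1+\varepsilon$ in the cost, for every fixed $\varepsilon>0$.*

Our main result is the matching lower bound. It holds separately for every profile.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a bounded sequence $(\beta_B)_{B\ge1}$ with limit $1$ such that the following holds. Let $\mathbf u$ be a profile with effective length $\Lambda$ and smallest capacity $B$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for PCS($\mathbf u$) has a ratio below*
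$$(2-\varepsilon)\,\rho(\Lambda)/\beta_B.$$
*This holds even if all release times are zero and every flow has one data unit.*

The reduction is deterministic, so it also excludes randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Call the infimum of the ratios achievable in randomized polynomial time the *threshold* of a problem.

**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The threshold of PCS($\mathbf u$) is $\Theta(\Lambda)$, with absolute constants. It equals $(2\pm o(1))\rho(\Lambda)$, where the error term tends to zero with growing smallest capacity, uniformly over all profiles.*

Under this assumption, a family of profiles admits a common constant ratio if and only if its profiles contain at most $2^{O(b)}$ nodes of each capacity $b$. Table 1 lists the consequences for uniform capacities.

| Capacity $B$ | Threshold |
|---|---|
| $B=1$ | $\Theta(\lambda)$ |
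| any $B$ | $\Theta(\lambda^{1/B})$ |
| $B\to\infty$ and $B=o(\log\lambda)$ | $(2\mathrm e\pm o(1))\,\lambda^{1/B}$ |
| $B=\lceil\ln\lambda\rceil$ and $\lambda\to\infty$ | $2\rho(\mathrm e)\pm o(1)\approx12.61$ |
| $B/\log(2\lambda)\to\infty$ | $2\pm o(1)$ |

*Table 1: Thresholds for uniform capacity, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The ratio of [9] is $2\lambda+1$ in every row.*

As a by-product, the chromatic index of hypergraphs of rank $\lambda$ is NP-hard to approximate within $\Omega(\lambda)$. Greedy edge coloring is therefore optimal up to a constant factor, unless $\mathrm P=\mathrm{NP}$ (Section 3.3).

## 2 Methodology

The algorithm combines two known techniques. Section 2.1 slows down a fractional schedule by the stretching argument of [5, 17]. Section 2.2 rounds it by a backtracking version of partial resampling [14]. We give a short direct analysis in the spirit of [1, 21], because we need the exact exponent for unequal capacities.

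The lower bound takes more work. Section 2.3 constructs gadgets in which one label can use all positions at once, while a mixture of many labels cannot. Set packing reductions use such gadgets for capacity one [13, 15, 19]. For every capacity $B$, ours attain the Poisson exponent up to a factor polynomial in $B$. Section 2.4 connects the gadgets through expanders and a multi-prover system, losing only a factor $1+\varepsilon$. Section 2.5 multiplies the resulting gap by the factor $2$ from COS.

### 2.1 Finding Deadlines and a Fractional Schedule

Until Section 3.1, data sizes are unary, so $|E|$ is polynomial in the input length.

**Lemma 1.** *For rational $\alpha\ge1$, we can compute in polynomial time integer deadlines $D_k$ and, for each $e\in E$, a probability distribution $(p_{e,t})_t$ on the slots, such that*

1. *$p_{e,t}=0$ unless $r_{k_e}<t\le D_{k_e}$;*
2. *$\sum_{e\ni v}p_{e,t}\le u(v)/\alpha$ for all $v$ and $t$;*
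3. *$\sum_kw_kD_k\le2\alpha\operatorname{opt}(I)$.*

*Each distribution is piecewise constant with polynomially many pieces.*

*Proof.* Some optimal schedule places every hyperedge of coflow $k$ in the window $\{r_k+1,\dots,r_k+|E|\}$, since a later hyperedge can be moved to an empty slot of this window. Consider the following LP, whose variables are nonnegative and vanish outside the respective windows:
$$\begin{aligned}
\min\quad&\textstyle\sum_kw_k\sum_t t\,y_{k,t}\\
\text{s.t.}\quad&\textstyle\sum_tx_{e,t}=1,\quad\sum_ty_{k,t}=1&&\forall e,k,\\
&\textstyle\sum_{s\le t}y_{k_e,s}\le\sum_{s\le t}x_{e,s}&&\forall e,t,\\
&\textstyle\sum_{e\ni v}x_{e,t}\le u(v)&&\forall v,t.
\end{aligned}$$
It is a relaxation: let $x$ indicate the slots and $y$ the completion times. Take an optimal solution and put $C_k^*=\sum_tt\,y_{k,t}$.

Define $X_e(z)=\int_0^zx_{e,\lceil s\rceil}\,ds$ and $Y_k(z)=\int_0^zy_{k,\lceil s\rceil}\,ds$. By linear interpolation, $Y_{k_e}\le X_e$ everywhere. For $\theta\in(0,1]$, let $T_k(\theta)=\min\{z:Y_k(z)\ge\theta\}$. Then $\int_0^1T_k(\theta)\,d\theta=C_k^*-\frac12$. Hence $H(\theta)=\sum_kw_kT_k(\theta)/\theta$ satisfies
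$$\int_0^12\theta\,H(\theta)\,d\theta\le2\operatorname{opt}(I)-\sum_kw_k.\tag{2}$$

Let $0=\theta_0<\theta_1<\dots<\theta_m=1$ be the values that the functions $Y_k$ take at integers. On each interval $(\theta_{i-1},\theta_i]$, the function $H$ has the form $A+A'/\theta$ and is monotone. On the first interval $A'\ge0$, and at the breakpoints $H$ can only jump upward. So $H$ attains its minimum at one of $\theta_1,\dots,\theta_m$. Fix this minimizer $\theta$. Since $2\theta$ is a probability density, $H(\theta)$ is at most the right side of (2).

Set $D_k=\lceil\alpha T_k(\theta)/\theta\rceil$. Then $\sum_kw_kD_k\le\alpha H(\theta)+\sum_kw_k$, which gives property 3.

To define $p_e$, draw $s$ with density $x_{e,\lceil s\rceil}$ conditioned on $s\le T_{k_e}(\theta)$, and output the slot $\lceil\alpha s/\theta\rceil$. Property 1 holds because $\alpha/\theta\ge1$. The conditioning event has probability at least $\theta$, so
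$$\sum_{e\ni v}p_{e,t}\le\frac1\theta\int_{(t-1)\theta/\alpha}^{t\theta/\alpha}\ \sum_{e\ni v}x_{e,\lceil s\rceil}\,ds\le\frac{u(v)}\alpha.\qquad\square$$

### 2.2 The Rounding Algorithm

Let $\kappa=1+1/B$, and suppose that
$$\alpha\ge\kappa\,\rho\big((2B)^{3/B}\big)\,\rho(\Lambda).\tag{3}$$
For use in Section 3.1, we allow an integer amount $a_{v,t}\ge0$ of capacity to be reserved in advance. We assume
$$a_{v,t}+\sum_{e\ni v}p_{e,t}\le u(v)/\alpha\qquad\forall v,t.\tag{4}$$
Node $v$ is *full* in slot $t$ if it lies in $u(v)-a_{v,t}$ hyperedges scheduled in $t$. Put $\mu_v=\kappa u(v)/\alpha<u(v)$ and $\ell_v=u(v)-\lfloor\mu_v\rfloor$. Then $1\le\ell_v\le u(v)-a_{v,t}$. Fix orders on $E$ and on $V$.

> **Algorithm 1.** Start with the empty schedule. While some hyperedge is unscheduled:
> 1. Take the first unscheduled hyperedge $e$ and draw a slot $t$ from $p_e$.
> 2. If no node of $e$ is full in $t$, schedule $e$ in $t$.
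> 3. Otherwise, let $v$ be the first full node of $e$. Among the hyperedges scheduled in $t$ that contain $v$, unschedule a uniformly random set $Y$ of size $\ell_v$. Leave $e$ unscheduled.

**Lemma 2.** *Under (3) and (4), Algorithm 1 ends after $O(|E|+B)$ iterations in expectation. Its output respects the capacities and reservations, and it places each $e$ in a slot $t$ with $p_{e,t}>0$.*

*Proof.* The second sentence holds by construction. To bound the running time, record the symbol $+$ for each use of step 2 and the triple $(t,v,Y)$ for each use of step 3. A record determines which hyperedges are scheduled after each iteration, and hence which hyperedge $e$ is treated next. Give $+$ the weight $1/\kappa$, and give a triple the weight
$$p_{e,t}\binom{u(v)-a_{v,t}}{\ell_v}^{-1}\prod_{f\in Y}\kappa\,p_{f,t}.$$
The weight of a record is the product of the weights of its entries.

The first $j$ iterations are determined by their record and the resulting partial schedule $\sigma$. Indeed, a slot assigned in step 2 appears either in $\sigma$ or in the entry that next removes that hyperedge. The probability of these iterations equals the weight of the record times $\prod_f\kappa p_{f,\sigma(f)}$, taken over the scheduled hyperedges, because the powers of $\kappa$ cancel. Summing over $\sigma$, we see that a record has probability at most $\kappa^{|E|}$ times its weight.

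We now bound the total weight of the possible next entries. Fix $v$ and $t$, and write $a=a_{v,t}$. By (4), $\sum_{f\ni v}\kappa p_{f,t}\le\mu_v-a$. Therefore
$$\binom{u(v)-a}{\ell_v}^{-1}\sum_Y\prod_{f\in Y}\kappa p_{f,t}\le\prod_{i=\lfloor\mu_v\rfloor+1}^{u(v)}\frac{\mu_v-a}{i-a}\le\prod_{i=\lfloor\mu_v\rfloor+1}^{u(v)}\frac{\mu_v}{i}\le\exp\Big(-\int_{\mu_v}^{u(v)}\ln\frac s{\mu_v}\,ds\Big).$$
The last expression equals $\mathrm e^{-u(v)\psi(\alpha/\kappa)}$. By (1) and (3), we have $\psi(\alpha/\kappa)\ge\ln\Lambda+z$ with $z=3\ln(2B)/B$. Since $e$ has at most $\Lambda^b$ nodes of capacity $b$, the triples have total weight at most
$$\sum_{b\ge B}\mathrm e^{-bz}\le(2B)^{-3}(1+1/z)\le(2B)^{-2}.$$
Including $+$, the total is at most $1-1/(4B)$. So the algorithm performs at least $j$ iterations with probability at most
$$\kappa^{|E|}\big(1-1/(4B)\big)^j\le\exp\big(|E|/B-j/(4B)\big).$$
This gives the claimed expectation. $\square$

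*Proof of Theorem 1 for unary data sizes.* Choose a rational $\alpha$ between the right side of (3) and $\gamma_B\rho(\Lambda)$. Apply Lemma 1, and then Lemma 2 without reservations. Every coflow finishes by its deadline, so the cost is at most $2\alpha\operatorname{opt}(I)$. The expected number of iterations is $O(|E|)$, because step 3 never occurs if $B\ge|E|$. $\square$

### 2.3 Gadgets That Attain the Poisson Exponent

Fix a capacity $B$. A pair $(x,a)\in[d]\times[A]$ has *position* $x$ and *label* $a$. A sequence of pairs is *rainbow* if any two terms with the same label are identical. Terms are always counted with repetition.

**Definition 1.** A *$(d,M,A)$-gadget* is a family of subsets of $[d]\times[A]$, called nodes, with two properties:

- **(G1)** No node contains more than $B$ pairs with the same label.
- **(G2)** Every rainbow sequence of length $M$ has more than $B$ terms in some node.

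Its *width* is the largest number of nodes that contain one pair.

Suppose that $m:[d]\times[A]\to\mathbb Z_{\ge0}$ has total at most $B$ on every node. Then
$$\sum_a\max_x m(x,a)<M.\tag{5}$$
Otherwise, one maximizing pair for each label, repeated according to $m$, would give a sequence violating (G2).

**Lemma 3.** *For every integer $\tau\ge1$ there is a constant $C_\tau$ such that, for every integer $B\ge1$ and real $R\ge1$, there is a $(d,M,(2d)^\tau)$-gadget with $d\ge RM$ and width at most $C_\tau B^7\mathrm e^{B\psi(R)}$.*

A random construction loses a factor $\log R$ in the width. The next lemma avoids this loss. It extends the affine lines of [19] to polynomials of degree $B$.

**Lemma 4.** *Let $q\ge2\tau B^2$ be a prime power with $q^2\ge2d$. Let $\mathcal U$ be a family of subsets of $[d]$, each of size at most $Bq$, with every position in at most $\nu$ members. Suppose that every sequence of $M$ positions has more than $B$ terms in one member. Then there is a $(d,M,(2d)^\tau)$-gadget of width at most $2\tau B^2q^B\nu$.*

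*Proof.* Identify the labels with distinct polynomials over $\mathbb F_q$ of degree less than $2\tau$. Fix $\Xi\subseteq\mathbb F_q$ of size $2\tau B^2$. For each $U\in\mathcal U$, fix a map $\phi_U:U\to\mathbb F_q$ whose fibers have size at most $B$. For each $U\in\mathcal U$, each $\xi\in\Xi$, and each polynomial $f$ of degree at most $B$, create the node
$$\{(x,a):x\in U,\ \phi_U(x)=f(a(\xi))\}.$$
The bound on the fibers gives (G1). For fixed $U$ and $\xi$, a pair lies in at most $q^B$ nodes, which gives the width.

In a rainbow sequence of length $M$, choose $B+1$ terms whose positions lie in one $U$. Their distinct labels take distinct values at some $\xi\in\Xi$, because $\binom{B+1}2(2\tau-1)<|\Xi|$. Interpolation gives a polynomial $f$ whose node contains all $B+1$ terms. $\square$

*Proof of Lemma 3.* Let $B_0\ge3$ be sufficiently large in terms of $\tau$. Implicit constants may depend on $\tau$. We use the estimate
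$$\binom{bB}{b}\ge\frac{(\mathrm e(B-1))^b}{\mathrm eB}\qquad(0\le b\le B),\tag{6}$$
which is trivial for $b=0$ and otherwise follows from $b!\le\mathrm eb(b/\mathrm e)^b$. We distinguish three cases.

**Case 1: $B<B_0$.** Let $q$ be the least power of two that is at least $\max\{2R,2\tau B^2\}$. Apply Lemma 4 with $d=Bq$, $M=B+1$, and $\mathcal U=\{[d]\}$. Then $d\ge RM$. Since $B$ is bounded, the width is $O(R^B)=O(\mathrm e^{B\psi(R)})$.

**Case 2: $B\ge B_0$ and $R\le\mathrm e^{B^2}$.** Put $M=B(B+1)$ and $q=\lceil R(B+1)\rceil$. The positions are the elements of $\mathbb Z_q\times[B]$, so $d=Bq\ge RM$. In one *round*, choose independent uniform shifts $\sigma_a\in\mathbb Z_q$ and create the $q$ nodes
$$\{((x,i),a):x+\sigma_a=y\},\qquad y\in\mathbb Z_q.$$
These nodes satisfy (G1), and each round adds one to the width.

Fix a rainbow sequence of length $M$ with $j$ distinct pairs. These pairs fall into independent uniform nodes. Let $p$ be the probability that a given node receives more than $B$ terms, and define $b\in\{0,\dots,B\}$ by $bB<j\le(b+1)B$.

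Condition on the node receiving exactly $b+1$ of the distinct pairs. It then receives $(b+1)M/j\ge B+1$ terms in expectation, and never more than $M$. Hence it receives more than $B$ terms with conditional probability at least $1/M$.

We have $\binom j{b+1}\ge\binom{bB}b$ and $RB+1\le q\le R(B+2)$. Moreover, $(1-1/q)^j\ge\mathrm e^{-j/(q-1)}\ge\mathrm e^{-1-b/R}$. With (6), we obtain
$$qp\ge\frac1M\binom j{b+1}q^{-b}\Big(1-\frac1q\Big)^j\ge\frac1{\mathrm e^2BM}\Big(\frac{B-1}{B+2}\Big)^b\mathrm e^{-b\psi(R)}\ge\frac{\mathrm e^{-B\psi(R)}}{\mathrm e^8BM}.$$

When balls are thrown independently into bins, the occupancy indicators are negatively associated [8]. In particular, decreasing events about different bins hold together with probability at most the product of their probabilities. A round therefore fails on our sequence with probability at most $(1-p)^q\le\mathrm e^{-qp}$.

There are at most $(2d)^{(\tau+1)M}=\mathrm e^{O(B^4)}$ sequences. By a union bound, some choice of $O(B^7\mathrm e^{B\psi(R)})$ rounds satisfies (G2).

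**Case 3: $B\ge B_0$ and $R>\mathrm e^{B^2}$.** Let $q$ be the power of two in $[R/B^{4B},\,2R/B^{4B})$, and put
$$g=\lfloor q/B\rfloor,\qquad r=\lceil R/g\rceil,\qquad M=B^2.$$
Take $rB^2$ *groups* of $g$ positions each, so that $RM\le d\le2RB^2$. Since $B_0$ is large,
$$q\ge2\tau B^2,\qquad q^2\ge2d,\qquad B\le g\le R/B,\qquad B^{4B}\le r\le3B^{4B+1}.$$

We construct a family $\mathcal U$ for Lemma 4. First, include all unions of $B$ groups. This handles every sequence with two terms in the same group. Each position lies in at most $(rB^2)^{B-1}\le(r/(\mathrm eB))^B$ of these sets.

Next, in each of several rounds, partition the groups uniformly at random into $r$ classes of $B^2$ groups. Include the union of each class, which has size $B^2g\le Bq$.

Fix $M$ distinct groups. Any given $B+1$ of them share a class with probability at least $(1-1/B)^Br^{-B}\ge r^{-B}/4$. Conditioned on this, reveal the classes of the remaining groups one at a time. They all fall into previously unused classes with probability at least $1-B^4/(r-1)\ge1/2$. The resulting events are disjoint for different choices of the $B+1$ groups. By (6), a round thus succeeds with probability at least
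$$\frac18\binom{B^2}{B+1}r^{-B}\ge\frac18\binom{B^2}{B}r^{-B}\ge\frac1{32\mathrm eB}\Big(\frac{\mathrm eB}r\Big)^B.$$
There are $\mathrm e^{O(B^4)}$ choices of $M$ groups, so some $O(B^5(r/(\mathrm eB))^B)$ rounds handle all of them.

Lemma 4 now gives width $O(B^7(rq/(\mathrm eB))^B)$. Finally,
$$rq/B\le(R/g+1)(g+1)\le R(1+1/B)^2.$$
So the width is $O(B^7(R/\mathrm e)^B)$, and $(R/\mathrm e)^B\le\mathrm e^{B\psi(R)}$. $\square$

### 2.4 Hardness of Partitioning a Hypergraph

A *$B$-matching* is a multiset of hyperedges that covers every node at most $B$ times. We allow repetitions because several coflows will later use copies of the same hyperedge.

**Lemma 5.** *For every $\varepsilon>0$ there is a constant $C\ge1$ such that the following holds for every fixed integer $B\ge1$ and real $R\ge1$. Given integers $N,K$ and a hypergraph with $NK$ nonempty hyperedges, each of size at most $CB^7\mathrm e^{B\psi(R)}$, it is NP-hard to distinguish two cases:*

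- **Yes:** *The hyperedges can be partitioned into $K$ $B$-matchings.*
- **No:** *Every $B$-matching has size at most $(1+\varepsilon)N/R$.*

We need a standard form of lossless expansion.

**Lemma 6.** *Let $h\ge3$, let $d$ divide $L$, and put $\delta=2^{-h-5}d^{-2}$. There are $h$ partitions of $[L]$ into blocks of size $d$ such that every $Z\subseteq[L]$ with $|Z|\le\delta L$ meets at least $(h-2)|Z|$ blocks in total.*

*Proof.* Choose the partitions independently and uniformly. For a set $Z$ of size $z$, reveal the blocks of its elements in $hz$ steps. Each step hits an already used block with conditional probability at most $zd/(L-z)\le2zd/L$. So the probability that some $Z$ has at least $2z$ such steps is at most
$$\sum_{1\le z\le\delta L}\Big(\frac{\mathrm eL}z\Big)^z2^{hz}\Big(\frac{2zd}L\Big)^{2z}\le\sum_{z\ge1}(\mathrm e/8)^z<1.\qquad\square$$

We also use two published results.

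- For some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta$-fraction of the edges monochromatic [11].
- Consider the following game on such a graph. One prover receives a uniform edge and names two distinct colors for its endpoints. The other receives a uniform endpoint of this edge and names its color. They win if they agree. In the second case above, the value is at most $1-\eta/2$. By the parallel repetition theorem [22], the $\ell$-fold repetition then has value at most $2^{-c\ell}$, for an absolute constant $c>0$.

The use of many provers below follows Feige [10]. Covering the instance by many honest proofs follows Feige and Kilian [12], and obtaining these proofs by permuting colors follows [11].

*Proof of Lemma 5.* We choose the parameters, construct the hypergraph, and treat the two cases.

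**Parameters.** Choose $h\ge3$ with
$$\frac{h^2}{(h-1)(h-2)}+\frac1h\le1+\varepsilon.\tag{7}$$
For an integer $d\ge1$, let $\delta$ be as in Lemma 6, and let $\ell$ be the least integer with $2^{-c\ell}\le\delta^2/(hd)^3$. Put $K=6^{h\ell}$. Since $\ell=O(h+\log d)$, there is a $\tau$ depending only on $h$ such that $K\le(2d)^\tau$ for all $d$. Take the gadget of Lemma 3 for $\tau$, $B$, and $R$. This fixes $d$ and $M$, and hence $\delta$, $\ell$, and $K$.

**Construction.** Let a 5-regular graph be given. An *arc* is an edge with one marked endpoint. A *test* is a tuple of $h\ell$ arcs together with a copy index in $[d]$. Let $N$ be the number of tests.

Split the coordinates into $h$ segments of length $\ell$. The $j$-th *question* of a test consists of the index $j$, the unmarked edges in segment $j$, and the marked endpoints in all other segments. Every question belongs to exactly $L=d\,2^\ell5^{(h-1)\ell}$ tests.

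A *view* of a test assigns, separately in each coordinate, two distinct colors from $[3]$ to the endpoints of the edge. Each test has $K$ views. The restriction of a view to the $j$-th question is its $j$-th *answer*. Each question has at most $K$ possible answers.

For each question, apply Lemma 6 to its $L$ tests. Give every block its own copy of the gadget, with the $d$ tests of the block as positions and the answers as labels. The nodes of all these copies are the nodes of the hypergraph. There are $h^2N/d$ blocks in total.

Create one hyperedge for each test $i$ and each view of $i$. For every $j\in[h]$, consider the $h$ blocks of the $j$-th question that contain $i$. In each of their gadgets, the hyperedge takes all nodes containing $(i,a_j)$, where $a_j$ is the $j$-th answer of the view.

By (G2), every hyperedge is nonempty. Its size is at most $h^2C_\tau B^7\mathrm e^{B\psi(R)}$, which defines $C$. The gadget and the partitions do not depend on the graph, so the construction takes deterministic polynomial time.

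**The graph is 3-colorable.** Fix a proper coloring $\chi$. For a tuple $\pi$ of $h\ell$ permutations of $[3]$, select for every test the view that uses $\pi_t\circ\chi$ in coordinate $t$. All tests of one question then give the same answer. By (G1), the selected hyperedges form a $B$-matching. Every view of every test is selected by exactly one of the $K$ tuples $\pi$. This is the required partition.

**Every coloring violates an $\eta$-fraction of the edges.** Suppose first that each question is assigned one answer, and let $j\ne j'$. Then at most a $2^{-c\ell}$-fraction of the tests have a view that induces the assigned answers to both their $j$-th and $j'$-th questions. Indeed, after fixing the arcs outside segment $j$, these answers define strategies in the repeated game. If each question instead has a list of at most $s$ answers, then picking answers at random shows that the corresponding fraction is at most $s^22^{-c\ell}$.

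Now let $\mathcal S$ be a $B$-matching. For a question $z$, let $m_z(i,a)$ count the members of $\mathcal S$ with test $i$ and answer $a$ to $z$. By (5), every block $Q$ of $z$ satisfies
$$\sum_a\max_{i\in Q}m_z(i,a)<M.\tag{8}$$
In particular, each test carries fewer than $M$ members, and fewer than $M$ answers occur in each block.

Call an answer $a$ *heavy* for $z$ if $m_z(i,a)>0$ for more than $\delta L$ tests $i$, and *light* otherwise. A heavy answer occurs in more than a $\delta$-fraction of the blocks of the first partition. Hence each question has at most $M/\delta$ heavy answers. By the bound for lists, the number of members of $\mathcal S$ with at least two heavy answers is at most
$$h^2(M/\delta)^2\,2^{-c\ell}N\cdot M\le\frac{NM^3}{hd^3}\le\frac N{hR}.\tag{9}$$

For a light answer $a$, apply Lemma 6 to each set $\{i:m_z(i,a)\ge y\}$ and sum over $y=1,2,\dots$. This gives
$$(h-2)\sum_im_z(i,a)\le\sum_Q\max_{i\in Q}m_z(i,a),$$
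where $Q$ ranges over the blocks of $z$. Sum this over all questions and light answers. By (8), the right side is at most $Mh^2N/d\le h^2N/R$. Every member not counted in (9) has at least $h-1$ light answers, so there are at most
$$\frac{h^2}{(h-1)(h-2)}\cdot\frac NR$$
such members. With (7) and (9), we conclude that $|\mathcal S|\le(1+\varepsilon)N/R$. $\square$

### 2.5 Hardness of PCS

In COS, job $k$ requires time $q_{i,k}$ on machine $i$. Its operations may run in parallel, and it is complete when all of them are. Sachdeva and Saket [24] prove the following for every $\varepsilon'>0$. Given an instance $J$ and a number $W>0$, it is NP-hard to distinguish $\operatorname{opt}(J)\le W$ from $\operatorname{opt}(J)\ge(2-\varepsilon')W$. Their instances come from hypergraph vertex cover, and the processing times are polynomially bounded integers.

*Proof of Theorem 2.* Put $\varepsilon'=\varepsilon/3$, and let $C$ be the constant of Lemma 5 for $\varepsilon'$. Define
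$$\beta(b)=\rho\big((Cb^7)^{1/b}\big),\qquad\beta_B=\sup_{b\ge B}\beta(b).$$
This sequence is bounded and tends to $1$.

Choose a capacity $b\ge B$ that occurs exactly $\Lambda^b$ times in $\mathbf u$, and put $R=\rho(\Lambda)/\beta(b)$. From one satisfiability instance, construct a COS instance $(J,W)$ as above and a hypergraph $G$ as follows.

- If $R\ge1$, use Lemma 5 with capacity $b$. By (1), the hyperedges have size at most $Cb^7\mathrm e^{b\psi(R)}\le\Lambda^b$.
- If $R<1$, let $G$ have one node and $N=b$ hyperedges, with $K=1$. It has both the Yes and the No property.

For each machine $i$, create a copy $V_i$ of the node set of $G$, with all capacities equal to $b$. Job $k$ becomes a coflow of the same weight. For each $i$, it contains $q_{i,k}$ unit flows for every hyperedge of $G$, placed on $V_i$. Add private nodes to each flow until its capacities form the profile $\mathbf u$. A private node carries one data unit in total and imposes no restriction. We take the network to be complete, so the nodes of each flow form a path.

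In the Yes case, take an optimal schedule of $J$ with integer starting times. Replace each unit of processing by $K$ slots, one for each $b$-matching of the partition. The cost is at most $KW$.

In the No case, take any schedule and number the coflows so that $C_1\le\dots\le C_n$. By slot $C_k$, at least $NK\sum_{l\le k}q_{i,l}$ units have been sent on $V_i$. One slot carries at most $(1+\varepsilon')N/R$ of them. Thus
$$C_k\ge\frac{KR}{1+\varepsilon'}\max_i\sum_{l\le k}q_{i,l}.$$
The maximum is at least the completion time of job $k$ when all machines of $J$ use the order $1,\dots,n$. The cost is therefore at least
$$\frac{KR}{1+\varepsilon'}\operatorname{opt}(J)\ge\frac{2-\varepsilon'}{1+\varepsilon'}\,R\cdot KW>(2-\varepsilon)\frac{\rho(\Lambda)}{\beta_B}\cdot KW.\qquad\square$$

## 3 Extensions of the Results

We first complete the proof of Theorem 1. We then consider short paths and instances with a single coflow.

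### 3.1 Binary Data Sizes

Fix $\varepsilon>0$, and let $F$ be the number of flows. Since $B$ is only a lower bound on the capacities and $\gamma_B\to1$, we may cap $B$ at a constant and lose a factor $1+\varepsilon$. Choose $\alpha$ as before.

**The LP.** Divide $(0,\max_kr_k+|E|]$ into polynomially many intervals $(t_{i-1},t_i]$ with integer endpoints. The endpoints include the release times and satisfy $t_i\le\max\{t_{i-1}+1,(1+\varepsilon)t_{i-1}\}$. Allow each coflow all slots of this range after its release time. Require the variables to be constant on each interval and equal for the units of one flow. The LP then has polynomial size.

Its value is at most $(1+\varepsilon)\operatorname{opt}(I)$. To see this, average an optimal schedule over each interval and over the units of each flow, and spread $y_k$ uniformly over the interval containing $C_k$. The prefix constraints hold at the endpoints, and hence everywhere.

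Run the proof of Lemma 1 with $(1+\varepsilon)\alpha$ in place of $\alpha$. Let $z_{f,t}$ be the resulting fractional amount of flow $f$ in slot $t$. The slots split into polynomially many *runs* on which all these amounts are constant. Call a run *long* if its length $\ell$ is at least $\ell_0=\lceil(F+1)(1+\varepsilon)/\varepsilon\rceil$, and *short* otherwise.

**Long runs.** Cut a long run into $\lfloor\ell/g\rfloor<2\ell_0$ groups of $g=\lfloor\ell/\ell_0\rfloor$ slots. A *batch* of a flow sends one unit in every slot of a group. A flow with amount $z_f>0$ per slot receives $\lfloor\ell z_f/g\rfloor+1$ batches, which cover at least $\ell z_f$ units.

Give one batch of each such flow a group of its own. At least $\ell/((1+\varepsilon)g)$ groups remain. Spreading the other batches evenly over them gives a fractional load of at most $u(v)/\alpha$ at each node $v$. With groups as slots, this is a rounding problem with polynomially many slots.

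**Short runs.** The number of units of $f$ that are still missing is at most the total amount of $f$ in short runs. Scale these amounts down to match it. All short runs together form one more rounding problem with polynomially many slots.

**Rounding.** In each of these problems, schedule the integer part of every amount directly and reserve the capacity it uses. For each flow, the fractional parts sum to an integer $n_f$, which is at most the number of slots. Create $n_f$ hyperedges, each distributed in proportion to the fractional parts. Condition (4) holds, so Lemma 2 applies to polynomially many hyperedges.

After dropping surplus transmissions, we have a compactly described schedule that meets all deadlines. The total loss is $(1+\varepsilon)^3$. Rescaling $\varepsilon$ completes the proof of Theorem 1. $\square$

### 3.2 Short Paths

For small $\lambda$ and $B$, the constant $\gamma_B$ makes Theorem 1 weaker than a greedy algorithm. The disparity $\Delta$ is unnecessary in this range as well.

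Apply Lemma 1 with $\alpha=1$. At most $u(v)D$ hyperedges at a node $v$ have deadline at most $D$. Process the hyperedges by deadline, and place each in the first slot after its release time in which none of its nodes is full.

When a hyperedge of coflow $k$ is processed, each of its nodes is full in at most $D_k-1$ slots. Hence $C_k\le r_k+\lambda D_k$. For unary data sizes and arbitrary capacities, this gives the ratio $2\lambda+1$, and $2\lambda$ without release times.

### 3.3 A Single Coflow and Edge Coloring

For one coflow the objective is the length of the schedule, and the factor $2$ disappears from both bounds.

**Theorem 4.** *Consider a single coflow of weight one, with release time zero and unary data sizes.*

1. *If all capacities are at least $B$, a schedule of length at most $\lceil\gamma_B\rho(\Lambda)\operatorname{opt}(I)\rceil$ can be found in expected polynomial time.*
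2. *With the notation of Theorem 2, no polynomial-time algorithm for the profile $\mathbf u$ has a ratio below $(1-\varepsilon)\rho(\Lambda)/\beta_B$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $L=\max_v|\{e:v\in e\}|/u(v)$, so that $L\le\operatorname{opt}(I)$. With $\alpha$ as before, the uniform distribution on $\lceil\alpha L\rceil$ slots satisfies (4). Lemma 2 gives the first claim.

For the second claim, use one padded copy of the hypergraph $G$ from the proof of Theorem 2. The optimum is at most $K$ in the Yes case and at least $KR/(1+\varepsilon')$ in the No case. $\square$

For unit capacities, the optimum is the chromatic index of the hypergraph and $\Lambda=\lambda$. This proves the $\Omega(\lambda)$ hardness of edge coloring stated in Section 1.3.

## 4 Conclusion

We determined the approximability of Path-based Coflow Scheduling up to an absolute constant for every capacity profile, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As the smallest capacity grows, the threshold becomes the product of the factor $2$ from Concurrent Open Shop and the slowdown $\rho(\Lambda)$ needed for randomized rounding. A node of capacity $b$ affects this threshold only through the $b$-th root of the number of such nodes on a path.

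Our bounds do not give the leading constant when the smallest capacity is fixed. The results on set packing [13, 16] suggest that relaxations stronger than our LP are needed there. We also leave open whether the ratio $O(\Lambda)$ can be achieved when a flow may not be interrupted.

## References

[1] D. Achlioptas, F. Iliopoulos, and A. Sinclair. Beyond the Lovász local lemma: Point to set correlations and their algorithmic applications. In *FOCS*, 2019.

[2] S. Ahmadi, S. Khuller, M. Purohit, and S. Yang. On scheduling coflows. In *IPCO*, 2017.

[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. On $k$-column sparse packing programs. In *IPCO*, 2010. arXiv:0908.2256.

[4] M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068, 2026.

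[5] M. Chowdhury, S. Khuller, M. Purohit, S. Yang, and J. You. Near optimal coflow scheduling in networks. In *SPAA*, 2019.

[6] M. Chowdhury and I. Stoica. Coflow: A networking abstraction for cluster applications. In *HotNets*, 2012.

[7] R. Cole, B. Maggs, and R. Sitaraman. On the benefit of supporting virtual channels in wormhole routers. *J. Comput. Syst. Sci.*, 62, 2001.

[8] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 13, 1998.

[9] A. Eckl, L. Peter, M. Schiffer, and S. Albers. Minimization of weighted completion times in path-based coflow scheduling. arXiv:1911.13085, 2019.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[11] U. Feige, M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32, 2002.

[12] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 57, 1998.

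[13] M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[14] D. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *J. ACM*, 66, 2019. arXiv:1406.5943.

[15] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Comput. Complexity*, 15, 2006.

[16] M. Hu, J. Ma, J. Wu, A. Zhang, and Y. Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.

[17] S. Im, B. Moseley, K. Pruhs, and M. Purohit. Matroid coflow scheduling. In *ICALP*, 2019.

[18] H. Jahanjou, E. Kantor, and R. Rajaraman. Asymptotically optimal approximation algorithms for coflow scheduling. In *SPAA*, 2017.

[19] E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In *STOC*, 2025. arXiv:2409.17831.

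[20] D. Minzer and K. Z. Zheng. Near optimal hardness of approximating $k$-CSP. In *STOC*, 2026. arXiv:2510.23991.

[21] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 57, 2010.

[22] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[23] L. Rohwedder and L. Schnaars. Graph scheduling with group completion times. arXiv:2606.31530, 2026.

[24] S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. In *CCC*, 2013.

[25] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In *FOCS*, 2021. arXiv:2101.02854.
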